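\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\A}{\textnormal{\textsc{a}}}
\newcommand{\B}{\textnormal{\textsc{b}}}
\newcommand{\C}{\textnormal{\textsc{c}}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\title{\bf The Communication Cost of Screening a Third Learner in Assisted Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In assisted learning, a learner Alice can test the usefulness of one helper from a single sketch of his data, without revealing her response. Zhang, Yang and Ding asked how to test a further learner, Carol, given the data of an existing helper, Bob. We determine what this costs in the Gaussian linear model. Suppose that Bob and Carol hold $p$ and $q$ covariates on $n\gtrsim p+q$ subjects, and each sends Alice one message, of $b_\B$ and $b_\C$ bits respectively. With $m=\min(n,b_\B/p)$, the smallest detectable gain in $R^2$ is of order
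\[
\min\Bigl\{1,\ \frac{\sqrt q}{m}+\frac{q}{b_\C}+\frac{q}{\sqrt{b_\C(q+m)}}\Bigr\},
\]
up to the square root of a logarithm in the last term. The lower bound covers arbitrary messages. Thus Bob, who is not being tested, must pay order $p$ bits for every effective subject, and the centralized rate requires a constant number of bits for every entry of his dataset. Bob's and Carol's costs cannot in general be minimized together. The rate is attained by a test in which Bob sends covariate-balancing weights and Carol sends either random projections or a Gram matrix. When Alice has no covariates, disclosing her response to Bob removes exactly the factor $p$.
\end{abstract}

\noindent\textbf{keywords:} assisted learning, communication constraints, conditional independence, hypothesis testing, minimax lower bound

\section{Introduction}

Organizations that record different variables on the same individuals often want to know whether a collaboration will pay before they enter it. For a learner Alice (``\A'') and a helper Bob (``\B''), \citet{zyd} give an economical answer. Bob sends a few random linear combinations of his covariates, and Alice tests whether they improve her model. One combination suffices for a test that is asymptotically valid and consistent, and Alice sends nothing, so her modeling goal stays hidden. The authors leave open how to test another learner, Carol (``\C''), given Bob's data. The question arises as soon as there are two possible helpers.

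\textit{Example 1:} A clinic \A\ intends to work with a laboratory \B. It should also pay an imaging center \C\ only if the images explain something that the laboratory results do not.

\textit{Example 2:} Two data vendors publish sketches once, for all prospective customers. A customer wants to learn whether the second vendor is redundant, without telling either of them what she plans to predict.

There is a substantial literature on inference from separately held variables under communication limits. It includes error exponents for testing independence and conditional independence \citep{ac,rw}, the cost of estimating and testing correlations \citep{hlps,st}, and cross-covariance estimation \citep{rya}. In assisted learning, \citet{lwx} obtain inference for several learners by iterative exchanges. To our knowledge, these works do not resolve the following two difficulties.
\begin{enumerate}
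\item Bob's covariates are now a nuisance, and compressing a nuisance threatens validity as well as power. Suppose that they are $p$ independent standard normal variables, and that the response and Carol's only covariate are independent noisy copies of the first one. Then Carol is useless. However, fewer than $p$ random combinations almost surely leave part of that variable unexplained. A Wald test that adjusts for such a sketch declares Carol useful with probability tending to one.
\item Both helpers compress, and Alice can use Carol's message only to the extent that Bob's message lets her adjust it. Treating the two budgets one at a time misses this interaction.
\end{enumerate}

We address them with two results.
\begin{itemize}
\item[(R1)] \textbf{Lower bound.} We bound the detectable gain for every procedure in which each helper sends one message. The bound has a term for each budget and a joint term.
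\item[(R2)] \textbf{Matching test.} We construct a test that attains the first two terms up to constants, and the joint term up to the square root of a logarithm. It needs no knowledge of the helpers' covariance matrices or of which covariates the learners share.
\end{itemize}

Section~\ref{sec_main} formulates the problem and presents the two results. Section~\ref{sec_cons} derives their consequences and relates them to earlier work. Section~\ref{sec_con} concludes. All proofs are in the supplement.

\section{Screening a Third Learner}\label{sec_main}

There are $n$ i.i.d.\ subjects. Alice observes $Y\in\R$ and $X^{(\A)}\in\R^{p_\A}$, Bob observes $X^{(\B)}\in\R^p$, and Carol observes $X^{(\C)}\in\R^q$, where $p_\A\ge0$ and $p,q\ge1$. We write $\bm y$ for the response vector, $\bm X^{(\B)}$ for Bob's data matrix and $\bm x_i^{(\B)}$ for its $i$th row as a column vector, and likewise for the others. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ and $\ip{\cdot}{\cdot}$ are the Frobenius norm and inner product. Fix $\rho\in[1/2,1)$.

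\begin{condition}\label{c_gauss}
The vector $(Y,X^{(\A)},X^{(\B)},X^{(\C)})$ is centered Gaussian, with $\Var(Y)=1$ and $\Cov(X^{(\A)})=I$. The covariance matrices of $X^{(\B)}$ and of $X^{(\C)}$ are nonsingular.
\end{condition}
\begin{condition}\label{c_cancor}
Every canonical correlation between $X^{(\A)}$ and $X^{(\B)}$, and every canonical correlation between $(X^{(\A)},X^{(\B)})$ and $X^{(\C)}$, is either equal to $1$ or at most $\rho$.
\end{condition}
The joint covariance is otherwise unknown. Condition~\ref{c_cancor} permits shared covariates and excludes near-duplicates. Carol's usefulness is her gain in $R^2$,
\[
\Delta=\Var(Y\mid X^{(\A)},X^{(\B)})-\Var(Y\mid X^{(\A)},X^{(\B)},X^{(\C)}),
\]
and Alice tests $\mathrm H_0:\Delta=0$ against $\mathrm H_1:\Delta\ge\delta$.

In a \emph{one-shot procedure}, Bob computes a message $M_\B\in\{0,1\}^{b_\B}$ from $\bm X^{(\B)}$, and Carol computes $M_\C\in\{0,1\}^{b_\C}$ from $\bm X^{(\C)}$, where $b_\B,b_\C\ge1$. Alice decides from the two messages and her own data. All three may use private randomness and a shared random variable $R$ that is independent of the data. Computation is unrestricted. The procedure \emph{detects} $\delta$ if both of its error probabilities are at most $0.1$, uniformly under Conditions~\ref{c_gauss} and~\ref{c_cancor}. Let $\delta_*$ be the infimum of the detectable $\delta\in(0,1]$, with $\delta_*=1$ if there is none. Define
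\begin{equation}\label{eq_rate}
m=\min\Bigl(n,\frac{b_\B}{p}\Bigr),\qquad
\psi(L)=\frac{\sqrt q}{m}+\frac{q}{b_\C}+\frac{q}{\sqrt{b_\C(q+m)L}}.
\end{equation}

\subsection{Lower Bound}

\begin{theorem}\label{thm_lower}
There is an absolute constant $c>0$ such that, for all $n,p_\A,p,q,b_\B,b_\C$,
\[
\delta_*\ge c\min\{1,\psi(L)\},\qquad\text{where }
L=\min\Bigl\{\log(2+m),\ \frac{q+n}{q+m}\Bigr\}.
\]
\end{theorem}

The first two terms of $\psi(L)$ carry no logarithm, and $L$ is bounded when $b_\B\gtrsim np$. The bound does not vanish as $n\to\infty$. In particular, it covers messages that point to a few extreme subjects among exponentially many.

The main difficulty is the joint term. Carol's useful direction is drawn at random, and in the range of interest the messages can be informative about that direction while remaining uninformative about whether it exists. Bounding the divergence for each direction separately is therefore too weak. We instead differentiate the average power in the squared signal strength. On a sphere, this derivative equals an average of second derivatives in the directions \emph{orthogonal} to the signal, where Bob's and Carol's data are independent. The problem then reduces to one inequality for the inner product of two posterior second-moment matrices (Lemma~\ref{lem_bilinear}).

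\subsection{Testing Procedure}\label{sec_proc}

For real $x$, let $[x]$ be the random integer in $\{\lfloor x\rfloor,\lfloor x\rfloor+1\}$ with mean $x$. It has variance at most $1/4$, and $\E|[x]|=|x|$. All roundings are entrywise and independent. An integer $j$ is sent in $|j|+2$ bits by a signed unary code, and a learner whose code exceeds the budget sends an arbitrary string. The procedure has integer parameters $t\ge1$ and $1\le s\le q$.

\smallskip\noindent
\textbf{Step 1:} The first $\lfloor n/2\rfloor$ subjects are reserved for Carol. From the others, form two folds $\mathcal I_1,\mathcal I_2$ of $t$ subjects each. Split each fold into $\lceil t/p\rceil$ groups of size at most $p$, and give every group its own \emph{reference set} of $\ell=2p+1$ further subjects. All these sets are disjoint and fixed in advance.

\smallskip\noindent
\textbf{Step 2:} For $i\in\mathcal I_1\cup\mathcal I_2$, let $\bm X_0\in\R^{\ell\times p}$ be Bob's data on the reference set of $i$. Bob computes
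\[
\bm w_i=\bm X_0(\bm X_0^\T\bm X_0)^{-1}\bm x_i^{(\B)}
\]
and sends $[\sqrt\ell\,\bm w_i]$. These weights balance his covariates, since $\bm X_0^\T\bm w_i=\bm x_i^{(\B)}$. Put $\tilde{\bm w}_i=[\sqrt\ell\,\bm w_i]/\sqrt\ell$.

\smallskip\noindent
\textbf{Step 3:} Carol computes the second-moment matrix $\hat\Sigma$ of her reserved subjects. She draws a uniformly random $S\in\R^{q\times s}$ with orthonormal columns and sets $\bm z_i=S^\T\hat\Sigma^{-1/2}\bm x_i^{(\C)}$. She then conveys an estimate $K_{ij}$ of $\bm z_i^\T\bm z_j$, for $i\in\mathcal I_1$ and $j\in\mathcal I_2$, in one of two formats.
\begin{itemize}
\item \emph{Vector format:} she sends the $2t$ vectors $[\bm z_i]$, and $K_{ij}=[\bm z_i]^\T[\bm z_j]$.
\item \emph{Gram format:} she sends the $t^2$ integers $[\bm z_i^\T\bm z_j/\sqrt s]$, and $K_{ij}=\sqrt s\,[\bm z_i^\T\bm z_j/\sqrt s]$.
\end{itemize}

\noindent
\textbf{Step 4:} Let $\bm a_i=(y_i,\bm x_i^{(\A)})\in\R^{1+p_\A}$, and let $\bm A_0$ be the matrix of Alice's data on the reference set of $i$. Alice forms the residuals $\bm r_i=\bm a_i-\bm A_0^\T\tilde{\bm w}_i$ and the statistic
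\[
T(v)=\frac1{t^2}\sum_{i\in\mathcal I_1}\sum_{j\in\mathcal I_2}
(v^\T\bm r_i)(v^\T\bm r_j)\bigl(K_{ij}+\ip{\bm x_i^{(\A)}}{\bm x_j^{(\A)}}\bigr).
\]
She declares Carol useful if $T(v)>\tau=C_1\sqrt s/t$ for every $v$ in
\[
\mathcal V=\{(1,-\gamma):\gamma\in\R^{p_\A},\ \|\gamma\|^2\le1/(1-\rho^2)\}.
\]

\begin{theorem}\label{thm_upper}
There are an absolute constant $C_0$ and constants $C_1,C_2$ depending only on $(p_\A,\rho)$ with the following property. If $n\ge C_0(p+q)$ and $C_2\psi(1)\le1$, then the procedure, with suitable $t$ and $s$, detects $C_2\psi(1)$. It uses the vector format if $m\ge q$ and the Gram format otherwise. Consequently, $\delta_*\le C_2\min\{1,\psi(1)\}$ whenever $n\ge C_0(p+q)$.
\end{theorem}

The procedure needs no shared randomness. It also works when $m$ is far below $p$, where Bob cannot afford to send even the $p$ rows needed for a regression on his covariates.

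\section{Implications for Assisted Learning}\label{sec_cons}

\subsection{The Cost of Screening}

In this subsection $p_\A$ and $\rho$ are fixed and $n\ge C_0(p+q)$. For a small target gain $\delta$, the two theorems give the following budgets. The two middle entries are sharp up to the factor $L$, and the others are sharp up to constants.
\begin{center}
\begin{tabular}{lll}
Bob's effective sample size & Order of Carol's budget & Format\\\hline
$m\ll\sqrt q/\delta$ & no budget suffices & \\
$\sqrt q/\delta\lesssim m<q$ & $q/\delta^2$ & Gram\\
$\max(q,\sqrt q/\delta)\lesssim m\le q/\delta$ & $q^2/(m\delta^2)$ & vector\\
$m\gtrsim q/\delta$ & $q/\delta$ & vector
\end{tabular}
\end{center}
When Bob sends his minimum, Carol's cost exceeds her own minimum by a factor $\min(\sqrt q,1/\delta)$, up to $L$.

\begin{corollary}\label{cor_oracle}
\begin{itemize}
\item[(1)] With unlimited budgets, $\delta_*\asymp\sqrt q/n$. Along any sequence with $n\to\infty$, this order is attained if and only if $b_\B\gtrsim np$ and $b_\C\gtrsim nq$.
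\item[(2)] Let $p\ge q$, let $\delta$ be below a small constant, and let $n$ exceed a large multiple of $\sqrt q/\delta$. The least total budget $b_\B+b_\C$ that detects $\delta$ is of order $p\sqrt q/\delta$.
\end{itemize}
\end{corollary}

Even when Carol has one covariate, no sketch of $o(p)$ bits per subject from Bob preserves the centralized rate. The next corollary attributes the factor $p$ to Alice's silence.

\begin{corollary}\label{cor_disclose}
Suppose that $p_\A=0$ and that Bob may also read $\bm y$. Then the bounds on $\delta_*$ in Theorems~\ref{thm_lower} and~\ref{thm_upper} hold with $m=\min(n,b_\B)$.
\end{corollary}

The factor $p$ also appears under the local privacy constraint considered by \citet{zyd}. We do not claim that the following bound is attained.

\begin{corollary}\label{cor_ldp}
Suppose that, given $R$, Bob releases his rows through independent $\epsilon$-locally differentially private mechanisms with $\epsilon\le1$. Even if message lengths are unlimited and Carol releases all her data, every detectable $\delta$ satisfies $\delta\ge c'\min\{1,p\sqrt q/(n\epsilon^2)\}$ for an absolute constant $c'>0$.
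\end{corollary}

\subsection{Comparison with Other Results}

The closest result is that of \citet{st}. With unlimited samples, the holder of a $q$-vector needs to send order $q/\delta$ bits for a test of its correlation with a scalar. This is the second term of \eqref{eq_rate}, which is therefore not new. The first and third terms describe what changes when the conditioning variables sit with another constrained party. \citet{amn} prove trade-offs between samples and communication in two-party independence testing for discrete variables. \citet{act} and \citet{svz} find rates for Gaussian signal detection when the observations, rather than the variables, are distributed. Under privacy constraints, \citet{acc} study estimation in vertically partitioned regression, and \citet{hpbfz} study whether two parties should combine their datasets.

Several ingredients are borrowed. Choosing the column about which a message says least is the usual direct-sum argument \citep{gmn}. Conditioning on the correlated part of the data is related to the correlation-shifting device of \citet{hlps}. Random projections are used for testing by \citet{st}, \citet{act} and \citet{zyd}, and statistics built from inner products of independent observations go back at least to \citet{cq}. We have not seen elsewhere the spherical interpolation in Lemma~\ref{lem_deriv} used for communication bounds, or the joint bound in Lemma~\ref{lem_bilinear}.

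\section{Concluding Remarks}\label{sec_con}

Screening without disclosure extends from two learners to three, but its cost changes. Bob's budget acts as a cap of $b_\B/p$ on the sample size, and this cap determines both how much Carol must send and which of our two formats she should use.

Some questions remain. Our bounds differ by a factor of at most $\sqrt{\log(2+m)}$ in the joint term. We expect that it can be removed from the lower bound but have not proved this. The test is analyzed for Gaussian data and a fixed number of covariates at Alice, its constants are not optimized, and Bob's weights carry no privacy guarantee. Generalized linear models and several existing helpers are natural next cases.

\clearpage
\appendix
\section{Organization of the Supplement}

Sections~\ref{sec_pl} and~\ref{sec_pu} prove Theorems~\ref{thm_lower} and~\ref{thm_upper}, and Section~\ref{sec_pc} proves the corollaries. Information is measured in nats. We use the following known facts.
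\begin{itemize}
\item[(F1)] \citep{tal} If the law of a random vector $Z$ has Kullback--Leibler divergence $D$ from the standard Gaussian law, then $Z$ can be coupled with a standard Gaussian $Z'$ so that $\E\|Z-Z'\|^2\le2D$.
\item[(F2)] (Noncommutative Khintchine inequality; \citealp{buch}) If a matrix $\mathcal T$ has centered, jointly Gaussian entries, then for every integer $r\ge1$,
\[
\E\tr\{(\mathcal T^\T\mathcal T)^r\}\le(2r)^r\max\bigl(\tr\{(\E\mathcal T^\T\mathcal T)^r\},\ \tr\{(\E\mathcal T\mathcal T^\T)^r\}\bigr).
\]
\item[(F3)] \citep[Chapter~4]{ver} A standard Gaussian $n\times d$ matrix satisfies $\E\|\bm Z\|^2\le C(n+d)$. The second-moment matrix $\hat\Sigma$ of at least $Cq$ independent $\mathcal N(0,\Sigma)$ vectors in $\R^q$ satisfies $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ with probability at least $0.99$. Here $C$ is absolute.
\item[(F4)] \citep[Lemma~2.2]{dg} There is an absolute $c_0>0$ such that, for fixed $u\in\R^q$ and $S$ as in Step~3, $\|S^\T u\|^2\ge c_0(s/q)\|u\|^2$ with probability at least $0.99$.
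\end{itemize}

\section{Proof of Theorem~\ref{thm_lower}}\label{sec_pl}

The proof has four parts. We first construct the hard distributions. Second, we bound the derivative of the average power by an inner product of posterior moments. Third, we bound that inner product. Finally, we integrate. Throughout this section, $C$ denotes absolute constants, and a one-shot procedure is fixed.

\subsection{The hard distributions}

Let $d=\max(q-1,1)$. For $J\in\{1,\dots,p\}$ and $\theta\in\R^{d+1}$ with $\|\theta\|<1$, define a distribution as follows. The pair $(\eta,Z)\in\R\times\R^{d+1}$ is centered Gaussian, with
\[
\Var(\eta)=1,\qquad \Cov(Z)=I,\qquad \Cov(Z,\eta)=\theta.
\]
The variables $Y$, $X^{(\A)}$ and $X^{(\B)}_j$, $j\ne J$, are standard Gaussian, independent of each other and of $(\eta,Z)$. Set
\[
X^{(\B)}_J=(Y+\eta)/\sqrt2,
\]
and let $X^{(\C)}$ and $\theta'$ be the first $q$ coordinates of $Z$ and $\theta$. Thus $X^{(\C)}=Z$ and $\theta'=\theta$ unless $q=1$.

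The only canonical correlation in Condition~\ref{c_cancor} that can be nonzero is $\|\theta'\|/\sqrt2$. Hence both conditions hold when $\|\theta\|^2\le1/2$. Since $\Var(\eta\mid X^{(\C)})=1-\|\theta'\|^2$,
\begin{equation}\label{eq_gain}
\Delta=\frac12-\frac{1-\|\theta'\|^2}{2-\|\theta'\|^2}\ge\frac{\|\theta'\|^2}{4},
\end{equation}
and $\Delta=0$ at $\theta=0$.

For all $(J,\theta)$, the matrix $\bm X^{(\B)}$ is standard Gaussian, so the law of $(\bm X^{(\B)},M_\B,R)$ does not depend on $(J,\theta)$. Its columns $\bm X^{(\B)}_j$ are independent, which gives
\[
\sum_{j=1}^pI(\bm X_j^{(\B)};M_\B\mid R)\le I(\bm X^{(\B)};M_\B\mid R)\le b_\B.
\]
We fix $J$ so that
\begin{equation}\label{eq_column}
I(\bm X_J^{(\B)};M_\B\mid R)\le b_\B/p.
\end{equation}

\subsection{The derivative of the average power}

Let $\phi\in[0,1]$ be Alice's rejection probability given $(\bm y,\bm X^{(\A)},M_\B,M_\C,R)$, and let $g(\theta)=\E_\theta\phi$. The function $g$ is smooth on the open unit ball, because it integrates a bounded function against a nondegenerate Gaussian density. Let $G(\lambda)$ be the average of $g$ over the sphere $\|\theta\|^2=\lambda$, with $G(0)=g(0)$.

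Fix $\theta$ with $\|\theta\|^2=\lambda\in(0,1/2]$, and an orthonormal basis $e_1,\dots,e_d$ of $\theta^\perp$. Let $\bm\eta$ and $\bm Z$ collect the $n$ copies of $\eta$ and $Z$, and define
\[
\omega=\frac{\bm\eta-\bm Z\theta}{\sqrt{1-\lambda}},\qquad
\bm Z_\perp=(\bm Ze_1,\dots,\bm Ze_d),\qquad
W=(\bm y,\bm X^{(\A)},\bm Z\theta,R).
\]
Under $\theta$, the variables $\omega$, $\bm Z_\perp$, $W$ and Bob's other columns are independent, and $\omega$ and $\bm Z_\perp$ are standard Gaussian. Bob's $J$th column is a function of $(W,\omega)$, and Carol's data are a function of $(W,\bm Z_\perp)$. Therefore
\begin{equation}\label{eq_indep}
(\omega,M_\B)\text{ and }(\bm Z_\perp,M_\C)\text{ are independent given }W.
\end{equation}
Moreover, $M_\B$ is independent of $(W,\omega)$ given $(\bm X^{(\B)}_J,R)$. By \eqref{eq_column} and data processing,
\begin{equation}\label{eq_info}
I(\omega;M_\B\mid W)\le I(\bm X_J^{(\B)};M_\B\mid R)\le b_\B/p.
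\end{equation}
Define the $n\times n$ matrices
\[
F_\theta=\E_\theta(\omega\omega^\T-I\mid W,M_\B),\qquad
\Gamma_\theta=\E_\theta(\bm Z_\perp\bm Z_\perp^\T-dI\mid W,M_\C).
\]

\begin{lemma}[Spherical interpolation]\label{lem_deriv}
For $0<\lambda\le1/2$,
\[
|G'(\lambda)|\le\frac1d\sup_{\|\theta\|^2=\lambda}\E_\theta|\ip{F_\theta}{\Gamma_\theta}|.
\]
\end{lemma}
\begin{proof}
Let $\mathcal Lg(\theta)=\sum_{l=1}^de_l^\T\nabla^2g(\theta)e_l$. This is the Laplacian of $g$ minus its second radial derivative. In polar coordinates on $\R^{d+1}$, it equals $(d/r)\partial_rg$ plus $r^{-2}$ times the spherical Laplacian of $g$. The latter averages to zero on each sphere, and the average of $\partial_rg$ is $2rG'(r^2)$. Hence
\begin{equation}\label{eq_sphere}
2d\,G'(\lambda)=\text{the average of }\mathcal Lg\text{ over the sphere }\|\theta\|^2=\lambda.
\end{equation}

Next we compute $\mathcal Lg(\theta)$. Put $\zeta=\bm Ze_l$ and $\kappa=h/\sqrt{1-\lambda}$. Replacing $\theta$ by $\theta+he_l$, while keeping the definition of $\omega$, changes only the conditional law of $\omega$ given $\bm Z$. It changes from $\mathcal N(0,I)$ to $\mathcal N(\kappa\zeta,(1-\kappa^2)I)$. The likelihood ratio is
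\[
(1-\kappa^2)^{-n/2}\exp\Bigl(\frac{2\kappa\,\omega^\T\zeta-\kappa^2(\|\omega\|^2+\|\zeta\|^2)}{2(1-\kappa^2)}\Bigr).
\]
Its second derivative at $\kappa=0$ is
\[
(\omega^\T\zeta)^2-\|\omega\|^2-\|\zeta\|^2+n=\ip{\omega\omega^\T-I}{\zeta\zeta^\T-I}.
\]
Summing over $l$ gives
\[
(1-\lambda)\mathcal Lg(\theta)
=\E_\theta\bigl(\phi\,\ip{\omega\omega^\T-I}{\bm Z_\perp\bm Z_\perp^\T-dI}\bigr)
=\E_\theta\bigl(\phi\,\ip{F_\theta}{\Gamma_\theta}\bigr).
\]
The last step uses \eqref{eq_indep} and the fact that $\phi$ is a function of $(W,M_\B,M_\C)$. The lemma follows from \eqref{eq_sphere}, $|\phi|\le1$ and $1-\lambda\ge1/2$.
\end{proof}

\subsection{An inequality for two independent messages}

\begin{lemma}[Second moments at small divergence]\label{lem_moment}
If the law of $\bm Z\in\R^{n\times d}$ has divergence $D$ from the standard Gaussian law, then $\|\E\bm Z\bm Z^\T-dI\|_F\le d+4D$.
\end{lemma}
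\begin{proof}
By (F1), write $\bm Z=\bm Z'+\bm U$ with $\bm Z'$ standard Gaussian and $\E\|\bm U\|_F^2\le2D$. For symmetric $H$ with $\|H\|_F=1$, we have $\E\|H\bm Z'\|_F^2=d$. Hence
\[
\ip{H}{\E\bm Z\bm Z^\T-dI}=2\E\ip{H\bm Z'}{\bm U}+\E\ip{H\bm U}{\bm U}\le2\sqrt{2dD}+2D\le d+4D.\qedhere
\]
\end{proof}

\begin{lemma}[Inner product of posterior moments]\label{lem_bilinear}
Let $(\omega,M)$ and $(\bm Z,M')$ be independent pairs, where $\omega\in\R^n$ and $\bm Z\in\R^{n\times d}$ are standard Gaussian. Suppose that $I(\omega;M)\le k$ and $I(\bm Z;M')\le b$. Put $K=1+k$,
\[
F=\E(\omega\omega^\T-I\mid M),\qquad \Gamma=\E(\bm Z\bm Z^\T-dI\mid M').
\]
Then $\E|\ip F\Gamma|$ is at most $C$ times each of
\begin{align*}
&\textup{(i)}\ \ \sqrt d\,\min(n,K), &&\textup{(ii)}\ \ d+b,\\
&\textup{(iii)}\ \ \sqrt{b(d+n)}, &&\textup{(iv)}\ \ \sqrt b\,(\sqrt d+\sqrt K)\sqrt{\log(2K)}.
\end{align*}
Bound \textup{(i)} also holds when $b=\infty$.
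\end{lemma}
\begin{proof}
For a fixed symmetric matrix $H$, Jensen's inequality and the variance formula for Gaussian quadratic forms give
\begin{equation}\label{eq_var}
\E\ip FH^2\le2\|H\|_F^2,\qquad \E\ip\Gamma H^2\le2d\|H\|_F^2.
\end{equation}
Let $D$ be the divergence of the conditional law of $\omega$ given $M$ from the standard Gaussian law, so that $\E D\le k$. Lemma~\ref{lem_moment} gives
\begin{equation}\label{eq_frob}
\|F\|_F\le1+4D,\qquad \E\|\Gamma\|_F\le d+4b.
\end{equation}
Also, $\E\|F\|_F^2\le\E\|\omega\omega^\T-I\|_F^2=n^2+n$. By independence and \eqref{eq_var}, $\E|\ip F\Gamma|$ is at most both $\sqrt{2d}\,\E\|F\|_F$ and $\sqrt2\,\E\|\Gamma\|_F$. This proves (i) and (ii). We prove (iii) and (iv) in three steps.

First, we describe a reweighted second moment of $F$. Put $w=1+D/K$, so that $w\ge1$ and $\E w\le2$. Apply the spectral theorem to the quadratic form $H\mapsto\E(\ip FH^2/w)$ on symmetric matrices. It gives finitely many mutually orthogonal symmetric matrices $H_a$ with
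\[
\E(F\otimes F/w)=\sum_aH_a\otimes H_a,
\]
and $\|H_a\|_F^2\le2$ by \eqref{eq_var}. By \eqref{eq_frob}, $\|F\|\le\|F\|_F\le4Kw$. Since $F\succeq-I$, every eigenvalue $x$ of $F$ satisfies $x^2\le4Kw|x|\le4Kw(x+2)$. Thus $F^2/w\preceq4K(F+2I)$. Because $\E F=0$, we obtain
\begin{equation}\label{eq_H}
\sum_aH_a^2=\E(F^2/w)\preceq8KI,\qquad
\sum_a\|H_a\|_F^2\le4K\,\E\|F\|_F\le16K^2.
\end{equation}
The Cauchy--Schwarz inequality, applied given $M'$, yields
\begin{equation}\label{eq_cs}
\E|\ip F\Gamma|\le\sqrt2\;\E\Bigl(\sum_a\ip{H_a}\Gamma^2\Bigr)^{1/2}.
\end{equation}

Second, we use the constraint on $M'$. Applying (F1) given $M'$ produces a standard Gaussian $\bm Z'$, independent of $M'$, with $\E\|\bm Z-\bm Z'\|_F^2\le2b$. Since $H_a$ is symmetric,
\[
\ip{H_a}\Gamma=\E\bigl(\ip{H_a}{\bm Z\bm Z^\T-\bm Z'\bm Z'^\T}\mid M'\bigr)
=\E\bigl(\ip{H_a(\bm Z+\bm Z')}{\bm Z-\bm Z'}\mid M'\bigr).
\]
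Let $\mathcal T(\bm Z)$ be the matrix whose $a$th column is $\vect(H_a\bm Z)$. It is linear in $\bm Z$, and the vector $(\ip{H_a}\Gamma)_a$ is the conditional mean of $\mathcal T(\bm Z+\bm Z')^\T\vect(\bm Z-\bm Z')$. Both $\bm Z$ and $\bm Z'$ are marginally standard Gaussian. Writing $\mathcal T=\mathcal T(\bm Z)$, we deduce from \eqref{eq_cs} that
\begin{equation}\label{eq_T}
\E|\ip F\Gamma|\le\sqrt2\,\E\bigl\{(\|\mathcal T(\bm Z)\|+\|\mathcal T(\bm Z')\|)\|\bm Z-\bm Z'\|_F\bigr\}
\le4\sqrt{b\,\E\|\mathcal T\|^2}.
\end{equation}

Third, we bound $\|\mathcal T\|$. For a unit vector $(h_a)$, orthogonality gives $\|\sum_ah_aH_a\|_F\le\sqrt2$. Hence $\|\mathcal T\|\le\sqrt2\|\bm Z\|$, and (iii) follows from (F3) and \eqref{eq_T}. For (iv), orthogonality and \eqref{eq_H} give
\[
\E\mathcal T^\T\mathcal T=d\operatorname{diag}(\|H_a\|_F^2)\preceq2dI,\qquad
\E\mathcal T\mathcal T^\T=I_d\otimes\sum_aH_a^2\preceq8KI.
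\]
Both matrices have trace at most $16dK^2$. By (F2),
\[
\E\|\mathcal T\|^2\le\bigl\{(2r)^r\,(8(d+K))^{r-1}\,16dK^2\bigr\}^{1/r}\le16r(d+K)(2K^2)^{1/r}.
\]
The choice $r=\lceil\log(2K^2)\rceil$ gives $\E\|\mathcal T\|^2\le C(d+K)\log(2K)$. With \eqref{eq_T}, this proves (iv).
\end{proof}

\subsection{Completing the proof}\label{sec_complete}

By \eqref{eq_indep}, Lemma~\ref{lem_bilinear} applies conditionally on each value of $W$. We take $b=b_\C$, and we take $k$ to be the information between $\omega$ and $M_\B$ at that value. By \eqref{eq_info}, the mean of $k$ is at most $b_\B/p$. All four bounds are nondecreasing and concave in $k$; for (iv), note that $\sqrt{\log x}$ and $\sqrt{x\log x}$ are concave for $x>1$. We may therefore average over $W$ by Jensen's inequality. Using (iv) only when $b_\B/p<n$, and recalling that $d\le q$, we get
\[
\E_\theta|\ip{F_\theta}{\Gamma_\theta}|\le CV,\qquad
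V=\min\bigl\{(1+m)\sqrt q,\ q+b_\C,\ \sqrt{b_\C(q+m)L}\bigr\}.
\]
Since $d\ge q/2$, Lemma~\ref{lem_deriv} gives
\begin{equation}\label{eq_power}
G(\lambda)-G(0)\le C\lambda V/q\qquad\text{for }0\le\lambda\le1/2.
\end{equation}

Suppose that the procedure detects some $\delta\le1/400$, and take $\lambda=200\delta$. Then $G(0)\le0.1$. If $q\ge2$, \eqref{eq_gain} shows that $\Delta\ge\delta$ on the whole sphere $\|\theta\|^2=\lambda$. If $q=1$, then $\|\theta'\|^2=\lambda\cos^2\vartheta$ for a uniform angle $\vartheta$. In that case $\Delta\ge\delta$ whenever $\cos^2\vartheta\ge0.02$, an event of probability greater than $0.9$. In both cases $G(\lambda)\ge0.81$, so \eqref{eq_power} forces $\delta\ge q/(CV)$. We conclude that $\delta_*\ge C^{-1}\min(1,q/V)$. Finally,
\[
\frac{\sqrt q}{1+m}\ge\frac12\min\Bigl(1,\frac{\sqrt q}m\Bigr),\qquad
\frac q{q+b_\C}\ge\frac12\min\Bigl(1,\frac q{b_\C}\Bigr),
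\]
and hence $\min(1,q/V)\ge\min\{1,\psi(L)\}/6$.\qed

\section{Proof of Theorem~\ref{thm_upper}}\label{sec_pu}

We first identify the mean of the statistic, then control its fluctuation, and finally choose the parameters. Until the last step we ignore the budgets.

Let $\Sigma=\Cov(X^{(\C)})$. By (F3), $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ with probability at least $0.99$ if $C_0$ is large. We condition on such a $\hat\Sigma$ and on $S$. Then $z=S^\T\hat\Sigma^{-1/2}X^{(\C)}$ satisfies $\Cov(z)\preceq2I$, and the stacked vector $z^+=(z,X^{(\A)})$ satisfies $\Cov(z^+)\preceq3I$.

\subsection{The signal}

Let $\tilde Y$ and $\tilde X$ be the population residuals of $Y$ and $X^{(\A)}$ after regression on $X^{(\B)}$. Define
\[
\mu=\Cov\bigl(z^+,(\tilde Y,\tilde X)\bigr)\in\R^{(s+p_\A)\times(1+p_\A)}.
\]
Let $e=Y-\E(Y\mid X^{(\A)},X^{(\B)})$ and $\chi=\Cov(X^{(\C)},e)$.

\begin{lemma}[Separation of the hypotheses]\label{lem_signal}
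Under $\mathrm H_0$, $\mu v=0$ for some $v\in\mathcal V$. In general, every $v\in\mathcal V$ satisfies
\[
\|\mu v\|^2\ge\frac{1-\rho^2}4\|S^\T\hat\Sigma^{-1/2}\chi\|^2,\qquad\text{and}\qquad
\|\hat\Sigma^{-1/2}\chi\|^2\ge\frac{1-\rho^2}2\Delta.
\]
\end{lemma}
\begin{proof}
By Condition~\ref{c_cancor}, the nonzero eigenvalues of $\Omega=\Cov(\tilde X)$ are at least $1-\rho^2$. Write $e=\tilde Y-\gamma_*^\T\tilde X$ with $\gamma_*$ in the range of $\Omega$. Since $\gamma_*^\T\Omega\gamma_*\le\Var(\tilde Y)\le1$, the vector $(1,-\gamma_*)$ belongs to $\mathcal V$. For $v=(1,-\gamma_*-u)$, the two blocks of $\mu v$ are
\[
\mu_1=S^\T\hat\Sigma^{-1/2}\chi-\Cov(z,u^\T\tilde X),\qquad \mu_2=-\Omega u.
\]
Under $\mathrm H_0$ we have $\chi=0$, so $u=0$ gives the first claim. Next,
\[
\|\Cov(z,u^\T\tilde X)\|^2\le2u^\T\Omega u\le2\|\mu_2\|^2/(1-\rho^2).
\]
Thus $\|S^\T\hat\Sigma^{-1/2}\chi\|^2\le2\|\mu_1\|^2+4\|\mu_2\|^2/(1-\rho^2)$, which gives the second claim.

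Let $\Lambda$ be the conditional covariance of $\Sigma^{-1/2}X^{(\C)}$ given $(X^{(\A)},X^{(\B)})$, with pseudoinverse $\Lambda^\dagger$. Its nonzero eigenvalues are also at least $1-\rho^2$. Hence
\[
\Delta=\chi^\T\Sigma^{-1/2}\Lambda^\dagger\Sigma^{-1/2}\chi\le\frac{\chi^\T\Sigma^{-1}\chi}{1-\rho^2}\le\frac{2\chi^\T\hat\Sigma^{-1}\chi}{1-\rho^2}.\qedhere
\]
\end{proof}

\subsection{The fluctuation}

Let $\tilde{\bm z}_i^+$ be $([\bm z_i],\bm x_i^{(\A)})$ in the vector format and $(\bm z_i,\bm x_i^{(\A)})$ in the Gram format. For $h=1,2$, put
\[
D_h=\frac1t\sum_{i\in\mathcal I_h}\tilde{\bm z}_i^+\bm r_i^\T-\mu.
\]
The matrices $D_1$ and $D_2$ are independent, because the folds and their reference sets are disjoint.

\begin{lemma}[Moments within a fold]\label{lem_fold}
Every entry of $\bm r_i$ has second moment at most $3$. Every column of $D_h$ has mean zero and covariance at most $(20/t)I$.
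\end{lemma}
\begin{proof}
The weights $\bm w_i$ are invariant under invertible linear maps of Bob's covariates. We may therefore assume that $\Cov(X^{(\B)})=I$, and we write $\bm x_i=\bm x_i^{(\B)}$. Fix one of Alice's variables, and write its values as $\bm x_i^\T\beta+\varepsilon_i$, where $\varepsilon_i$ is independent of $\bm x_i$ and has variance $\sigma^2\le1$. Let $\hat\beta_{\mathcal G}$ be its least-squares coefficient on the reference set of group $\mathcal G$. The mean of the inverse Wishart law gives
\[
\E\hat\beta_{\mathcal G}=\beta,\qquad
\Cov(\hat\beta_{\mathcal G})=\frac{\sigma^2}{\ell-p-1}I\preceq\frac1pI.
\]
For $i\in\mathcal G$, the corresponding entry of $\bm r_i$ is
\[
r_i=\varepsilon_i-\bm x_i^\T(\hat\beta_{\mathcal G}-\beta)+\nu_i,
\]
where $\nu_i$ is due to Bob's rounding. Given the data, the $\nu_i$ are independent and centered. Their conditional variances are at most one quarter of the mean square of the chosen variable over the reference set. This mean square has expectation $1$ and is independent of the subjects in the folds. Hence $\E r_i^2\le1+1+1/4\le3$.

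Fix a unit vector $u$, and write $u^\T\tilde{\bm z}_i^+=\zeta_i+\nu_i'$, where $\nu_i'$ is due to Carol's rounding. The variable $\zeta_i$ is Gaussian with variance at most $3$. The inner product of $u$ with the chosen column of $tD_h$ is
\[
\sum_i\bigl(\zeta_i\varepsilon_i-\E\zeta_i\varepsilon_i\bigr)
-\sum_{\mathcal G}\Bigl(\sum_{i\in\mathcal G}\zeta_i\bm x_i\Bigr)^{\!\T}(\hat\beta_{\mathcal G}-\beta)
+\sum_i\zeta_i\nu_i+\sum_i\nu_i'r_i.
\]
Reveal in turn the fold, its reference sets, Bob's roundings and Carol's roundings. The four sums are then martingale differences, so they are centered and uncorrelated. The first has variance at most $6t$, and the third and fourth have variance at most $3t/4$ each. For the second, $\|\E\zeta_i\bm x_i\|^2\le3$, and the Gaussian fourth-moment formula gives $\E\zeta_i^2\|\bm x_i\|^2\le3p+6\le9p$. Since $|\mathcal G|\le p$, its variance is at most
\[
\sum_{\mathcal G}\frac{3|\mathcal G|^2+9p|\mathcal G|}{p}\le12t.
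\]
The total is less than $20t$.
\end{proof}

By the definition of the statistic,
\[
T(v)=\ip{(\mu+D_1)v}{(\mu+D_2)v}+v^\T Nv,
\]
where $N=0$ in the vector format and $N=t^{-2}\sum_{i,j}(K_{ij}-\bm z_i^\T\bm z_j)\bm r_i\bm r_j^\T$ in the Gram format. In the latter case the rounding errors are conditionally independent and centered, with variance at most $s/4$. Each entry of $N$ thus has second moment at most $9s/(4t^2)$.

Let $\Pi$ be the orthogonal projection onto the column space of $\mu$, whose dimension is at most $1+p_\A$. The inequality $xy\le(x^2+y^2)/2$ gives, for all $v$,
\begin{gather*}
\bigl|T(v)-\|\mu v\|^2\bigr|\le\tfrac12\|\mu v\|^2+\|v\|^2\,\Xi,\\
\Xi=\tfrac12\|\Pi(D_1+D_2)\|_F^2+\|D_1^\T D_2\|_F+\|N\|_F.
\end{gather*}
By Lemma~\ref{lem_fold}, $\E\|\Pi(D_1+D_2)\|_F^2\le40(1+p_\A)^2/t$, and each entry of $D_1^\T D_2$ has second moment at most $400(s+p_\A)/t^2$. Therefore $\E\Xi$ is at most $\sqrt s/t$ times a constant depending on $p_\A$. The set $\mathcal V$ is bounded in terms of $\rho$. By Markov's inequality, we can choose $C_1$ so that, with probability at least $0.95$,
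\begin{equation}\label{eq_unif}
\bigl|T(v)-\|\mu v\|^2\bigr|\le\tfrac12\|\mu v\|^2+\tau\qquad\text{for all }v\in\mathcal V.
\end{equation}

Suppose that \eqref{eq_unif} holds. Under $\mathrm H_0$, Lemma~\ref{lem_signal} provides $v\in\mathcal V$ with $T(v)\le\tau$, so Alice does not reject. On the other hand, she rejects if $\|\mu v\|^2>4\tau$ on all of $\mathcal V$. By Lemma~\ref{lem_signal} and (F4), with probability at least $0.99$ over $S$,
\[
\min_{v\in\mathcal V}\|\mu v\|^2\ge\frac{c_0(1-\rho^2)^2}8\,\frac sq\,\Delta.
\]
On these events she therefore rejects whenever
\begin{equation}\label{eq_detect}
\Delta\ge\frac{C_3\,q}{t\sqrt s},\qquad C_3=\frac{33C_1}{c_0(1-\rho^2)^2}.
\end{equation}

\subsection{Choosing the parameters}

Let $m_0=\lfloor m/2000\rfloor$ and $b_0=\lfloor b_\C/2000\rfloor$. We take $C_2\ge2000$, so that $C_2\psi(1)\le1$ implies $m_0,b_0\ge1$. Choose
\begin{align*}
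t&=\min(m_0,b_0), & s&=\min(q,\lfloor b_0/t\rfloor) &&\text{if }m\ge q\text{ (vector format)},\\
t&=\min(m_0,\lfloor\sqrt{b_0}\rfloor), & s&=q &&\text{if }m<q\text{ (Gram format)}.
\end{align*}
Up to absolute constants, $t\sqrt s$ is at least $\min(m\sqrt q,\,b_\C,\sqrt{b_\C m})$ in the first case and at least $\min(m\sqrt q,\sqrt{b_\C q})$ in the second. In both cases $q/(t\sqrt s)$ is at most an absolute multiple of $\psi(1)$. Thus $\Delta\ge C_2\psi(1)$ implies \eqref{eq_detect} if $C_2$ is large.

The folds and reference sets contain $2t+2\lceil t/p\rceil\ell\le8t+6p$ subjects. This is at most $n/2$ when $C_0\ge24$, because $t\le n/2000$.

Since $\E\|\bm w_i\|^2=p/(\ell-p-1)=1$, Bob's code has expected length at most $2t\cdot3\ell\le18tp\le0.01\,b_\B$. The entries of $\bm z_i$ have second moment at most $2$, and $\E(\bm z_i^\T\bm z_j)^2/s\le4$. Carol's code therefore has expected length at most $7ts$ in the vector format and $4t^2$ in the Gram format. In either case this is at most $7b_0\le0.01\,b_\C$. Each budget is exceeded with probability at most $0.01$.

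The exceptional events concern $\hat\Sigma$, $S$, the two budgets and \eqref{eq_unif}. Their total probability is at most $0.09$, which proves the theorem.\qed

\section{Proofs of the Corollaries}\label{sec_pc}

\begin{proof}[Proof of Corollary~\ref{cor_oracle}]
(1) With unlimited budgets, the proof of Theorem~\ref{thm_lower} with only the bound $n\sqrt d$ from Lemma~\ref{lem_bilinear}(i) gives $\delta_*\gtrsim\sqrt q/n$. If $b_\B\gtrsim np$ and $b_\C\gtrsim nq$, then $\psi(1)\lesssim\sqrt q/n$, and Theorem~\ref{thm_upper} applies. Conversely, suppose that $\delta_*\lesssim\sqrt q/n$, which tends to zero. The first term in Theorem~\ref{thm_lower} gives $m\gtrsim n$. Since $(q+m)L\le q+n\le2n$, the third term gives $q/\sqrt{nb_\C}\lesssim\sqrt q/n$, that is, $b_\C\gtrsim nq$.

(2) The first term in Theorem~\ref{thm_lower} gives $b_\B\gtrsim p\sqrt q/\delta$. For a large constant $C$, take $n\ge C\sqrt q/\delta$, $b_\B=\lceil Cp\sqrt q/\delta\rceil$ and $b_\C=\lceil Cq^{3/2}/\delta\rceil\le b_\B$. Then $\psi(1)\le3\delta/C$, and Theorem~\ref{thm_upper} applies.
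\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_disclose}]
For the lower bound, take $J=1$. Since $W$ contains $\bm y$, \eqref{eq_indep} remains true. In place of \eqref{eq_info} we use $I(\omega;M_\B\mid W)\le b_\B$, and the rest of Section~\ref{sec_pl} is unchanged.

For the upper bound, Bob computes each residual himself with the unrounded weights, and he sends its rounding. The unrounded residual has second moment at most $2$, so his code has expected length at most $8t$. The rounding error $\nu_i$ has conditional variance at most $1/4$, so Lemma~\ref{lem_fold} still holds. The rest of Section~\ref{sec_pu} applies with $m=\min(n,b_\B)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_ldp}]
Any two output laws of an $\epsilon$-private mechanism have density ratio in $[e^{-\epsilon},e^\epsilon]$. Their divergence is therefore at most $\epsilon(e^\epsilon-1)\le2\epsilon^2$. By convexity of the divergence and independence across rows, $I(\bm X^{(\B)};M_\B\mid R)\le2n\epsilon^2$. Section~\ref{sec_pl} uses Bob's budget only through this mutual information, and bound (i) of Lemma~\ref{lem_bilinear} does not involve Carol's budget. Section~\ref{sec_complete} therefore applies with $V=(1+2n\epsilon^2/p)\sqrt q$.
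\end{proof}

\end{document}
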